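# WHEN MOMENTUM IS A VARIANCE-REDUCED GRADIENT: EXACT SCHEDULES AND SHARP RATES

Claude

*Autonomous unpublished manuscript*

## Abstract

The momentum of stochastic gradient descent with momentum (SGD+M) has been interpreted as a gradient estimator whose mean-square error vanishes. The theorem behind this interpretation assumes that the iterates converge, and it gives no rate. We show that it also needs an additional integrability condition. We then remove every assumption on the trajectory and bound the error at each iteration, for smooth nonconvex objectives with possibly unbounded gradients and noise. For momentum weights $t^{-a}$ and step sizes of order $t^{-b}$, with $0<a,b<1$, we determine exactly when the error vanishes on all problems. Under the original assumptions on the losses, this happens if and only if $b>2/3$ and $1-b\le a\le b$. Under bounded variance, it happens if and only if $a\le b$ and $4b>1+2a$. We also settle all intermediate powers of noise growth and find the sharp exponent of the rate. Each lower bound is a fixed average of three functions in dimension at most four.

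## 1 Introduction

SGD+M moves along a running average of past stochastic gradients. Averaging suppresses noise, but it also introduces a bias, because the gradients were evaluated at earlier points. In *Momentum as Variance-Reduced Stochastic Gradient*, Anonymous (n.d., Theorem 1) states that the total error of this average tends to zero in mean square. The hypotheses are that the iterates converge almost surely and that their increments are negligible relative to the momentum weight. Neither can be checked before running the method, and that work names the lack of a rate as its main limitation.

Other analyses control the error at a randomly selected iteration, or use bounded domains, bounded gradients or normalized steps to limit the bias (see Section 4). We ask what holds for the ordinary method at its current iterate:

*Which schedules guarantee that the momentum approaches the current gradient in mean square, and how fast?*

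We give an upper bound for general schedules and a complete classification of power schedules with exponents in $(0,1)$. The main difficulty is to show that the bound cannot be improved. To do so, we construct a smooth landscape on which gradient noise drives SGD+M uphill, at the largest order that the descent inequality allows. Another coordinate spends the height gained in short, steep descents, during which the momentum lags behind the gradient. One consequence is that the familiar choice of order $t^{-1/2}$ for both parameters does not guarantee a vanishing error, even with bounded noise.

Section 2 fixes the setting and Section 3 states the results. Section 4 compares them with earlier work, and Section 5 describes their limits. The proofs are in Appendix A.

## 2 Preliminaries

We study
$$\min_{x\in\mathbb R^d}\ F(x):=\mathbb E_{\xi\sim\mathcal D}[f_\xi(x)],\tag{1}$$
where $F$ attains its minimum and $\mathbb E\nabla f_\xi=\nabla F$. From a deterministic $x^0$ and $m^0=0$, SGD+M performs
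$$m^{t+1}=(1-\alpha_t)m^t+\alpha_t\nabla f_{\xi_{t+1}}(x^t),\qquad x^{t+1}=x^t-\eta_tm^{t+1}.\tag{2}$$
The samples are i.i.d. The parameters $\alpha_t\in(0,1]$ and $\eta_t\ge0$ are deterministic, and throughout
$$\alpha_0=1,\qquad \alpha_t\to0,\qquad \sum_t\alpha_t=\infty.$$
We write $\mathbb E_t$ for expectation given $\xi_1,\dots,\xi_t$, and $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$. The quantity of interest is
$$V_t:=\mathbb E\|m^{t+1}-\nabla F(x^t)\|^2.$$
It is the trace of the second-moment matrix of the error, so it also bounds the norm of that matrix.

The first two assumptions are those of Anonymous (n.d.).

**Assumption 1.** *There is $L<\infty$ such that $\nabla f_\xi$ is $L$-Lipschitz for almost every $\xi$.*

**Assumption 2.** *There is $\sigma<\infty$ such that $\mathbb E\|\nabla f_\xi(x^*)\|^2\le\sigma^2$ at every stationary point $x^*$ of $F$.*

The third records how fast the noise grows, through a parameter $\theta\in[0,1]$.

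**Assumption 3.** *There is $C<\infty$ such that $\mathbb E\|\nabla f_\xi(x)-\nabla F(x)\|^2\le C(1+\|x\|^2)^\theta$ for all $x$.*

Assumptions 1 and 2 imply Assumption 3 with $\theta=1$, so that case adds no restriction. The case $\theta=0$ is bounded variance. Let $\mathcal P_\theta$ be the class of problems (1), with their initial points, that satisfy all three assumptions.

The weight of the $s$-th stochastic gradient in $m^{t+1}$ is
$$w_{t,s}:=\alpha_s\Gamma_{s,t},\qquad \Gamma_{s,t}:=\prod_{i=s+1}^t(1-\alpha_i).$$
These weights sum to one over $0\le s\le t$. A *power schedule* is
$$\alpha_t=(t+1)^{-a},\qquad \eta_t=\eta(t+1)^{-b},\qquad 0<a,b<1,\quad \eta>0.\tag{3}$$

## 3 Analysis

We begin with what convergence of the iterates implies. Under an integrability condition, no hypothesis on the increments is needed.

**Proposition 1.** *Let Assumptions 1 and 2 hold. If $x^t$ converges almost surely and $\{\|x^t\|^2\}$ is uniformly integrable, then $V_t\to0$.*

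The integrability condition cannot be omitted.

**Proposition 2.** *Let $f_\xi(x)=\frac12\log(1+x^2)+\frac12\xi x^2$, with $\xi$ uniform on $\{-1,1\}$. Use (3) with $a\le b<1/2$ and $\eta\le1/16$. For all sufficiently large $x^0$, we have $x^t\to0$ and $|x^{t+1}-x^t|/\alpha_t\to0$ almost surely, but $V_t\to\infty$.*

This example satisfies every hypothesis of Anonymous (n.d., Theorem 1). Lemma 1 of that work takes the bound on the trajectory to be deterministic, whereas almost sure convergence gives only a random bound. If a deterministic bound is added as a hypothesis, the theorem is a special case of Proposition 1.

Our main results make no assumption on the trajectory. Define
$$\kappa_t:=\sup_{s\ge t}\frac{\eta_s}{\alpha_s},\qquad S_t:=1+\sum_{s<t}\eta_s,\qquad Q_t:=1+\sum_{s<t}(\alpha_s\kappa_s)^2S_s^\theta.$$
When $\eta_t/\alpha_t$ is nonincreasing, $\alpha_t\kappa_t$ is simply $\eta_t$.

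**Theorem 1.** *Let $F$ be bounded below with an $L$-Lipschitz gradient, and let Assumption 3 hold. Suppose that $\eta_t/\alpha_t$ is nonincreasing or tends to zero. There is a constant $C$, depending on the problem and the schedule, such that for all $t$,*
$$V_t\le C\sum_{s\le t}w_{t,s}\Big[\alpha_s(S_sU_s)^\theta+\kappa_s^2U_s\Big],\qquad U_t:=\begin{cases}Q_t^{1/(1-\theta)},&\theta<1,\\ e^{CQ_t},&\theta=1.\end{cases}\tag{4}$$
*Moreover, $V_t\to0$ whenever $Q_t$ and $\alpha_tS_t^\theta$ are bounded.*

For power schedules this theorem is sharp. Let $b_\theta:=(1+\theta)/(2+\theta)$, and put
$$u:=\begin{cases}0,&b>b_\theta,\\[2pt] \dfrac{1+\theta-(2+\theta)b}{1-\theta},&b\le b_\theta,\ \theta<1,\end{cases}$$
$$\gamma_1:=a-\theta(1-b+u),\qquad \gamma_2:=2(b-a)-u,\qquad \gamma:=\min\{\gamma_1,\gamma_2\}.$$

**Theorem 2.** *Fix $\theta\in[0,1]$ and a schedule (3). Then $V_t\to0$ on every problem in $\mathcal P_\theta$ if and only if*
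$$\big[\,b>b_\theta\ \text{ and }\ \theta(1-b)\le a\le b\,\big]\quad\text{or}\quad\big[\,\theta<1,\ \ b\le b_\theta\ \text{ and }\ \gamma>0\,\big].\tag{5}$$
*More precisely, the following hold in $\mathcal P_\theta$.*

1. *If $a\le b$ and $b>b_\theta$, then $V_t=O(t^{-\gamma})$ on every problem. For each $\epsilon>0$, some problem has $\limsup t^{\gamma+\epsilon}V_t>0$.*
2. *If $a\le b\le b_\theta$ and $\theta<1$, then $V_t=O(t^{-\gamma})$ on every problem, with an extra factor $(\log t)^{1/(1-\theta)}$ when $b=b_\theta$. Some problem has $\limsup t^\gamma V_t>0$.*
3. *If $a\le b\le2/3$ and $\theta=1$, then for each $k$ some problem has $\limsup t^{-k}V_t>0$.*
4. *If $a>b$, then some noise-free problem has $\limsup V_t>0$.*

*Each lower bound holds for an average of three functions on $\mathbb R^d$ with $d\le4$.*

*Proof sketch.* We split the momentum into averaged gradients and averaged noise. A descent argument bounds the expected objective gap by $CU_t$ and the second moment of the iterate by $CS_tU_t$. These control the bias and the noise in (4), respectively. For the lower bounds, we couple a noisy coordinate to a noise-free one through an oscillating potential. The coupling creates a drift that overcomes a small uphill slope, so the objective grows like $\sum_{s\le t}s^{u-1}$ with positive probability. A third coordinate uses this height to produce rapid changes of the gradient at deterministic times. □

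**Remark 1.**

1. Under Assumptions 1 and 2 alone, (5) reads $b>2/3$ and $1-b\le a\le b$. The exponent is $\min\{a+b-1,\,2(b-a)\}$. For a given $b$, the best choice is $a=(1+b)/3$, which gives $V_t=O(t^{-(4b-2)/3})$.
2. Under bounded variance, (5) reads $a\le b$ and $4b>1+2a$. Square-summable steps are therefore unnecessary. For $b>1/4$, the best choice is $a=\min\{2b,\,4b-1\}/3$, and then $\gamma=a$. For $b\le1/4$, no $a\in(0,1)$ works.
3. The ratio $\eta_t/\alpha_t$ need not vanish. Any constant ratio is allowed when $a=b>b_\theta$, and none is allowed when $a=b\le b_\theta$. The failing range includes $a=b=1/2$ under bounded variance.
4. Theorem 1 also covers $\alpha_t=(t+1)^{-a}$, $0<a<1$, with a step size divided by a fixed factor at regular intervals. This schedule appears in the experiments of Anonymous (n.d.). Assumptions 1 and 2 then give $V_t=O(t^{-a})$.

## 4 Related Works

Gradient averaging is classical in stochastic approximation; see Ruszczyński & Syski (1983) and the single time-scale analysis of Ghadimi et al. (2020). Mokhtari et al. (2020) obtain a last-iterate error of order $t^{-2/3}$ for a conditional gradient method on a compact set. Cutkosky & Mehta (2020) bound the error for normalized steps. In both of these methods the length of each update has a deterministic bound, which (2) lacks.

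For unnormalized momentum, the closest quantitative result we know is Theorem 2 of Gao et al. (2024). It assumes bounded variance, tunes the parameters to the horizon and to $L$, and bounds the error at a uniformly random iteration. Their Lemma 8 also controls weighted time averages when both parameters have order $t^{-1/2}$. Our Theorem 2 shows that the last-iterate error need not vanish at these orders, and it identifies the power schedules for which it must.

Gadat et al. (2018), Sebbouh et al. (2021) and Liu & Yuan (2022) prove almost sure convergence results for momentum methods. As Proposition 2 shows, such results do not by themselves control $V_t$. Jin et al. (2025) obtain mean-square stationarity without square-summable steps, under coercivity and further moment conditions.

Assumption 3 with $\theta=1$ is the Blum–Gladyshev condition. Under it, Fazla et al. (2026) prove oracle lower bounds and Upadhyay et al. (2026) analyze normalized momentum. Wu (2026) treats plain SGD by combining descent and displacement estimates, and the step-size exponent $2/3$ already appears there. Our Lemma 1 extends that combination to momentum. These works concern stationarity and do not classify the error of the momentum in (2).

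The uphill construction is a version of a Brownian ratchet (Reimann, 2002), and we analyze it with perturbed test functions (Kushner, 1984). Noise-driven circulation in SGD was described by Chaudhari & Soatto (2018) and Damian et al. (2021). The auxiliary iterate in (13) is a standard device; see Sebbouh et al. (2021). Proposition 2 uses the familiar gap between almost sure and mean-square stability under multiplicative noise (Higham, 2000).

## 5 Discussions

For power schedules, the exponents alone decide whether momentum is guaranteed to be a mean-square consistent gradient estimator. The criterion (5) includes all boundary cases. The rates match up to constants when $\theta<1$ and $a\le b<b_\theta$. A logarithmic gap remains at $b=b_\theta$, and an arbitrarily small power remains for $b>b_\theta$.

The lower bounds hold along subsequences and use noncoercive objectives. Convexity or coercivity may enlarge the admissible region. We have not proved necessary conditions for general schedules.

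## Reproducibility Statement

This work is theoretical and reports no experiments. Appendix A contains all proofs and constructions.

## References

Anonymous. Momentum as variance-reduced stochastic gradient. Manuscript under double-blind review, n.d.

P. Chaudhari and S. Soatto. Stochastic gradient descent performs variational inference, converges to limit cycles for deep networks. In *ICLR*, 2018.

Y. S. Chow. A martingale inequality and the law of large numbers. *Proceedings of the AMS*, 11, 1960.

A. Cutkosky and H. Mehta. Momentum improves normalized SGD. In *ICML*, 2020.

A. Damian, T. Ma, and J. D. Lee. Label noise SGD provably prefers flat global minimizers. arXiv:2106.06530, 2021.

A. Fazla, E. C. Kaya, A. Upadhyay, and A. Hashemi. Lower bounds and proximally anchored SGD for non-convex minimization under unbounded variance. arXiv:2604.16620, 2026.

S. Gadat, F. Panloup, and S. Saadane. Stochastic heavy ball. *Electronic Journal of Statistics*, 12, 2018.

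Y. Gao, A. Rodomanov, and S. U. Stich. Non-convex stochastic composite optimization with Polyak momentum. arXiv:2403.02967, 2024.

S. Ghadimi, A. Ruszczyński, and M. Wang. A single timescale stochastic approximation method for nested stochastic optimization. *SIAM Journal on Optimization*, 30, 2020.

D. J. Higham. Mean-square and asymptotic stability of the stochastic theta method. *SIAM Journal on Numerical Analysis*, 38, 2000.

R. Jin, D. Cheng, H. Qiao, X. Shi, S. Liu, and B. Zhang. Stochastic gradient descent in non-convex problems: Asymptotic convergence with relaxed step-size via stopping time methods. arXiv:2504.12601, 2025.

H. J. Kushner. *Approximation and Weak Convergence Methods for Random Processes*. MIT Press, 1984.

J. Liu and Y. Yuan. On almost sure convergence rates of stochastic gradient methods. arXiv:2202.04295, 2022.

A. Mokhtari, H. Hassani, and A. Karbasi. Stochastic conditional gradient methods: From convex minimization to submodular maximization. *JMLR*, 21, 2020.

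P. Reimann. Brownian motors: Noisy transport far from equilibrium. *Physics Reports*, 361, 2002.

A. Ruszczyński and W. Syski. Stochastic approximation method with gradient averaging for unconstrained problems. *IEEE Transactions on Automatic Control*, 28, 1983.

O. Sebbouh, R. M. Gower, and A. Defazio. Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball. In *COLT*, 2021.

A. Upadhyay, A. Fazla, and A. Hashemi. Beyond bounded variance: Variance-reduced normalized methods for nonconvex optimization under Blum-Gladyshev noise. arXiv:2605.15314, 2026.

W. B. Wu. Ordinary nonconvex SGD under distance-dependent moments: Finite-horizon stationarity and Nagaev bounds. arXiv:2609.30499, 2026.

## A Proofs

Constants $c,C>0$ are independent of $t$ and may change from line to line. Put
$$G_t=\nabla F(x^t),\qquad \zeta_t=\nabla f_{\xi_{t+1}}(x^t)-G_t,\qquad \sigma_t=\|\zeta_t\|_2,$$
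$$A_t=\sum_{s\le t}w_{t,s}G_s,\qquad M_t=\sum_{s\le t}w_{t,s}\zeta_s,\qquad B_t=A_t-G_t.$$
By induction, all these vectors are square integrable. We have $m^{t+1}=A_t+M_t$ and $V_t=\|M_t+B_t\|_2^2$. Telescoping gives
$$\sum_{s\le r}w_{t,s}=\Gamma_{r,t}\quad(r\le t),\qquad \sum_{t>s}\alpha_t\Gamma_{s,t}\le1.\tag{6}$$
In particular, $B_t=-\sum_{r<t}\Gamma_{r,t}(G_{r+1}-G_r)$. Since the $\zeta_s$ are orthogonal,
$$\|M_t\|_2^2=\sum_{s\le t}w_{t,s}^2\sigma_s^2,\qquad \|B_t\|_2\le L\sum_{r<t}\Gamma_{r,t}\eta_r\|m^{r+1}\|_2.\tag{7}$$
For fixed $r$ we have $\Gamma_{r,t}\to0$, so averaging with the weights $w_{t,s}$ preserves limits.

### A.1 The upper bound

**Lemma 1.** *Under the hypotheses of Theorem 1,*
$$\mathbb E[F(x^t)-\inf F]+\sum_{s<t}\eta_s\|A_s\|_2^2\le CU_t,\qquad \sigma_t^2\le C(S_tU_t)^\theta.$$

*Proof.* Write $E_t=\sum_{s<t}\eta_s\|A_s\|_2^2$ and $D_t=1+\sum_{s<t}(\alpha_s\kappa_s)^2\sigma_s^2$. The sequence $\kappa_t$ is finite and nonincreasing, so (6) and (7) give
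$$\sum_{r<t}\eta_r\kappa_r\|M_r\|_2^2\le\sum_{s<t}(\alpha_s\kappa_s)^2\sigma_s^2\sum_{r\ge s}\alpha_r\Gamma_{s,r}\le2D_t.\tag{8}$$
We estimate the three sums in the descent inequality
$$\mathbb EF(x^t)\le F(x^0)-\sum_{s<t}\eta_s\mathbb E\langle G_s,A_s\rangle-\sum_{s<t}\eta_s\mathbb E\langle G_s,M_s\rangle+\frac L2\sum_{s<t}\eta_s^2\|m^{s+1}\|_2^2.\tag{9}$$

*First sum.* We claim that it is at least $E_t/2-CD_t$. Suppose first that $\eta_s/\alpha_s$ is nonincreasing, so that it equals $\kappa_s$. With $A_{-1}=0$, the identity $G_s=A_s+(\alpha_s^{-1}-1)(A_s-A_{s-1})$ gives
$$\eta_s\langle G_s,A_s\rangle\ge\eta_s\|A_s\|^2+\tfrac12(\kappa_s-\eta_s)\big(\|A_s\|^2-\|A_{s-1}\|^2\big).$$
After summation, each $\|A_s\|^2$ has coefficient at least $\eta_s/2$.

Suppose instead that $\kappa_s\to0$. By (6), $\sum_{s>r}\eta_s\Gamma_{r,s}\le\kappa_r$. Hence (7) gives
$$\sum_{s<t}\eta_s\|A_s\|_2\|B_s\|_2\le\frac L2\sum_{s<t}\eta_s\|A_s\|_2^2\sum_{r<s}w_{s,r}\kappa_r+\frac L2\sum_{r<t}\eta_r\kappa_r\|m^{r+1}\|_2^2.$$
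Both $\kappa_s$ and its weighted average tend to zero. By (8), the right side is at most $E_t/2+CD_t$, with finitely many initial terms absorbed in $C$. The claim follows from $G_s=A_s-B_s$.

*Second sum.* Since $\mathbb E\langle G_s,M_s\rangle=(1-\alpha_s)\mathbb E\langle G_s,M_{s-1}\rangle$, induction gives
$$\mathbb E\langle G_s,M_s\rangle=\sum_{r<s}\Gamma_{r,s}\mathbb E\langle G_{r+1}-G_r,M_r\rangle.$$
By Young's inequality and (8), the second sum has absolute value at most
$$L\sum_{r<t}\eta_r\kappa_r\big(\|A_r\|_2+\|M_r\|_2\big)\|M_r\|_2\le E_t/8+CD_t.$$

*Third sum.* We have $\eta_s\to0$ and $\eta_s\le\kappa_s$. By (8), the last term of (9) is also at most $E_t/8+CD_t$.

It follows that $\mathbb E[F(x^t)-\inf F]+E_t\le CD_t$. Next,
$$x^t=x^0-\sum_{s<t}\eta_sA_s-\sum_{s<t}c_{t,s}\zeta_s,\qquad 0\le c_{t,s}:=\alpha_s\sum_{s\le r<t}\eta_r\Gamma_{s,r}\le2\alpha_s\kappa_s.\tag{10}$$
Cauchy–Schwarz and orthogonality give $1+\|x^t\|_2^2\le CS_tD_t$. Jensen's inequality then gives $\sigma_t^2\le C(S_tD_t)^\theta$, and so
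$$D_{t+1}\le D_t+C(Q_{t+1}-Q_t)D_t^\theta.$$
For $\theta<1$, summation and monotonicity yield $D_t\le CQ_tD_t^\theta$. For $\theta=1$, iteration yields $D_t\le e^{CQ_t}$. In both cases $D_t\le CU_t$. □

*Proof of Theorem 1.* The inequality $\|\nabla F\|^2\le2L(F-\inf F)$, Lemma 1 and the monotonicity of $U_t$ give
$$\|G_t\|_2^2+\|A_t\|_2^2+\|B_t\|_2^2\le CU_t.\tag{11}$$
Jensen's inequality in (7) gives
$$\|B_t\|_2^2\le2L^2\sum_{r<t}w_{t,r}(\eta_r/\alpha_r)^2\big(\|A_r\|_2^2+\|M_r\|_2^2\big).\tag{12}$$
Let $\nu_t=\sum_{s\le t}w_{t,s}\alpha_s\sigma_s^2$. Then $\|M_t\|_2^2\le\nu_t$, and
$$\sum_{r\le t}w_{t,r}\|M_r\|_2^2=\sum_{s\le t}w_{t,s}\alpha_s\sigma_s^2\sum_{r=s}^t\alpha_r\Gamma_{s,r}\le2\nu_t.$$
These estimates and Lemma 1 prove (4).

Now let $Q_t$ and $\alpha_tS_t^\theta$ be bounded. Then $D_t$ and $E_t$ are bounded. The part of (12) containing $A_r$ is at most $2L^2\kappa_0\sum_{r<t}\Gamma_{r,t}\eta_r\|A_r\|_2^2$, which tends to zero by dominated convergence.

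It remains to show $\alpha_t\sigma_t^2\to0$, since this implies $\nu_t\to0$. This is immediate if $\theta=0$ or $S_t$ is bounded. Otherwise, (10) gives, for every fixed $k$,
$$\|x^t\|_2\le C_k+\Big(S_t\sum_{s\ge k}\eta_s\|A_s\|_2^2\Big)^{1/2}.$$
Hence $\|x^t\|_2^2=o(S_t)$ and $\sigma_t^2=o(S_t^\theta)$, as required. □

### A.2 Convergent iterates

*Proof of Proposition 1.* The hypotheses imply that $x^t$ converges in $L^2$. So does $G_t$, and $A_t$ has the same limit. Thus $\|B_t\|_2\to0$. Also $\sigma_t$ is bounded, so $\|M_t\|_2^2\le C\sum_sw_{t,s}\alpha_s\to0$. □

From now on the schedule is (3). The weights $w_{t,s}$ are nondecreasing in $s$, because $\alpha_{s+1}^{-1}-\alpha_s^{-1}\le1$. Those with $s<t/2$ have total mass $O(e^{-ct^{1-a}})$. Consequently, for every real $p$,
$$w_{t,s}\le\alpha_t,\qquad \sum_{s\le t}w_{t,s}(s+1)^p\asymp t^p,\qquad \sum_{t/2\le s\le t}w_{t,s}^2\asymp\sum_{s\le t}w_{t,s}^2\asymp t^{-a}.$$
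The last lower bound holds because $w_{t,s}\asymp t^{-a}$ for $t-t^a\le s\le t$.

When $a\le b$, we have $\kappa_t=\eta_t/\alpha_t$. Define
$$K_t=\sum_{j\ge t}\eta_j\Gamma_{t-1,j}\le\kappa_t,\qquad \hat\eta_t=\alpha_t(\eta_t+K_{t+1}),\qquad \hat x^t=x^t-K_tm^t.$$
Since $K_t=(1-\alpha_t)(\eta_t+K_{t+1})$,
$$\hat x^{t+1}=\hat x^t-\hat\eta_t\nabla f_{\xi_{t+1}}(x^t).\tag{13}$$
The number $K_{t+1}$ is the average of $\kappa_j(1-\alpha_j)$ over $j>t$ with probability weights $\alpha_j\Gamma_{t,j-1}$. For each $\epsilon>0$, these weights put mass $1-o(1)$ on $j\le(1+\epsilon)t$. Therefore $K_{t+1}\sim\kappa_t$ and $\hat\eta_t\sim\eta_t$.

*Proof of Proposition 2.* Here $F'(x)=x/(1+x^2)$, and Assumptions 1 and 2 hold with $L=2$ and $\sigma=0$. We claim that $x^t>0$ and $|m^{t+1}|\le4x^t$. This holds at $t=0$. If it holds at $t-1$, then $4\eta_{t-1}\le\alpha_t/2$ gives $x^t\ge(1-\alpha_t/2)x^{t-1}$, and
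$$|m^{t+1}|\le\Big(\frac{4(1-\alpha_t)}{1-\alpha_t/2}+2\alpha_t\Big)x^t\le4x^t.$$
Moreover $x^t\ge\frac34x^{t-1}$ and $K_t\le1/16$, so $\frac23x^t\le\hat x^t\le\frac43x^t$.

By (13), $\hat x^t$ is a positive supermartingale and $\sum_t\hat\eta_tF'(x^t)<\infty$ almost surely. Since $\sum_t\hat\eta_t=\infty$, its limit must be zero. Thus $x^t\to0$ and $|x^{t+1}-x^t|/\alpha_t\le4\eta x^t\to0$ almost surely.

On the other hand, $xF'(x)\le1$ and (13) give
$$\mathbb E(\hat x^{t+1})^2\ge(1+\hat\eta_t^2/2)\,\mathbb E(\hat x^t)^2-3\hat\eta_t.$$
The product $\Pi_t=\prod_{s<t}(1+\hat\eta_s^2/2)$ is at least $\exp(ct^{1-2b})$, so $\sum_s\hat\eta_s/\Pi_{s+1}$ is finite. If $(x^0)^2\ge1+3\sum_s\hat\eta_s/\Pi_{s+1}$, then $\mathbb E(\hat x^t)^2\ge\Pi_t$. The conditional variance of $m^{t+1}$ now gives $V_t\ge\alpha_t^2\mathbb E(x^t)^2\to\infty$. □

### A.3 Descents that the momentum does not track

In Lemmas 2 and 3, $u$ is a free parameter. Put $J_u(t)=\sum_{s=1}^{t+1}s^{u-1}$.

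**Lemma 2.** *In each case below there is $q:\mathbb R\to[0,\infty)$ with Lipschitz derivative such that the noise-free run of (2) on $-q$, started at $0$, has the stated properties.*

1. *If $a\le b$ and $u\in\mathbb R$, then $q(x^t)\le CJ_u(t)$ and $\limsup t^{2(b-a)-u}V_t>0$. If $u<0$, then $q$ is bounded.*
2. *If $a>b$, then $q$ is bounded and $\limsup V_t>0$.*

*Proof.* We prescribe the momentum and recover $q$ from it. Let $H(\lambda)=\sum_{k\ge0}\operatorname{sech}(\lambda-2^k)$. Then $|H'|,|H''|\le H\le C$, and $H(2^k+\cdot)\to\operatorname{sech}$ locally in $C^1$. Take $(g,j)=(b,u/2)$ in case 1 and $(g,j)=((a+b)/2,(b-a)/2)$ in case 2. Set
$$p(t)=(t+1)^jH\big((t+1)^{1-g}\big),\qquad p_t=p(t).$$
Then $|p'|\le(1-g+o(1))t^{-g}p$ and $|p''|\le Ct^{-2g}p$. Define
$$x^0=0,\qquad x^{t+1}=x^t+\eta_tp_t,\qquad r_0=p_0,\qquad r_t=p_t+(\alpha_t^{-1}-1)(p_t-p_{t-1}).$$
Let $q'(x^t)=r_t$, with linear interpolation between the increasing nodes $x^t$. This derivative is Lipschitz, because in both cases
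$$|r_{t+1}-r_t|\le C(t^{-g}+t^{a-2g})p_t\le C\eta_tp_t.$$
To the left of $0$, let $q'$ fall linearly to zero and stay there. If $x^t$ has a finite limit, then $r_t$ converges, and its weighted average $p_t$ has the same limit. That limit is zero because $\sum\eta_tp_t<\infty$, and we extend $q'$ by zero to the right.

Since $p_t=(1-\alpha_t)p_{t-1}+\alpha_tr_t$, the run on $-q$ has iterates $x^t$ and momenta $m^{t+1}=-p_t$. Along times with $(t+1)^{1-g}-2^k\to1$, its error satisfies $|r_t-p_t|\asymp t^{a-g+j}$. This proves both lower bounds on $V_t$.

It remains to bound $q$. A block $n\le t<2n$ meets a bounded number of peaks of $H$, each of width $O(n^g)$ in $t$, and the tails of the peaks decay exponentially. Hence
$$\sum_{n\le t<2n}\eta_tp_t^2\le Cn^{g-b+2j}.$$
The exponent is $u$ in case 1 and $(b-a)/2<0$ in case 2. Also,
$$q(x^{t+1})-q(x^t)=\eta_tp_tr_t+O(\eta_t^2p_t^2).$$

In case 1, $0<r_t\le2p_t$ for large $t$. Thus $q$ is eventually nondecreasing and $q(x^t)\le CJ_u(t)$.

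In case 2, put $k_t=\eta_t(\alpha_t^{-1}-1)$. Then
$$\eta_tp_tr_t=\eta_tp_t^2+\tfrac12k_t(p_t^2-p_{t-1}^2)+\tfrac12k_t(p_t-p_{t-1})^2.$$
Here $k_tp_t^2=O(1)$, $|k_{t+1}-k_t|\le C\eta_t$, and the last term is $O(\eta_tp_t^2)$. Summation by parts shows that $q(x^t)$ is bounded. The gaps $\eta_tp_t$ are bounded and $q'$ is Lipschitz, so $q$ is bounded between the nodes too.

In both cases, adding a constant makes $q$ nonnegative. □

### A.4 A landscape that SGD+M climbs

From now on, $\xi$ is uniform on $\{-\sqrt{3/2},\,0,\,\sqrt{3/2}\}$. It has mean zero and variance one.

**Lemma 3.** *Let $a\le b$ and $u\ge0$. Put $\beta=(1-b+u)/2$ and $\rho=(u-1+2b)/2$, and suppose that $0\le\rho\le\theta\beta$. There are smooth functions $P:\mathbb R^2\to[1,\infty)$ and $N:\mathbb R\to\mathbb R$ with bounded second derivatives and $|N'(z)|\le C(1+|z|)^\theta$, and an initial point, with the following property. With positive probability, the run of (2) on $f_\xi(y,z)=P(y,z)+\xi N(z)$ satisfies*
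$$P(y^t,z^t)\ge cJ_u(t)\quad\text{and}\quad N'(z^t)\ge c(t+1)^\rho\qquad\text{for all }t.$$

*Proof.* We choose a small $\varepsilon>0$ first and a large starting time $t_0$ afterwards. In Steps 3–5, the constants in $C$ and $O(\cdot)$ do not depend on $\varepsilon$ or $t_0$. The terms $o(\cdot)$ refer to $t\to\infty$ for fixed $\varepsilon$, uniformly over the states considered.

**Step 1: the landscape.** Put $\delta=\varepsilon^6$, $v=\varepsilon^2/16$ and $\mu=\delta/\eta$. For $z\ge1$ define
$$\tau(z)=z^{1/\beta},\qquad \phi(z)=\frac{v\delta}{1-b}\tau^{1-b},\qquad \ell(z)=\frac1{\phi'(z)}=\frac{\beta}{v\delta}\tau^{\beta-1+b},\qquad Y(y,z)=\frac{y}{\sqrt\varepsilon\,\ell(z)}.$$
Thus $\phi$ is a phase and $\ell$ is its local length scale. The quantities $\ell/z$, $\ell'$ and $\ell\ell''$ tend to zero as $z\to\infty$.

Write $\ell_t=\ell(t^\beta)$ and $\Phi_t=\phi(t^\beta)$. There is $C_0\ge1$, depending only on $b$ and $u$, such that $C_0^{-1}\le\ell(z)/\ell_t\le C_0$ whenever $\phi(z)/\Phi_t\in[1/4,2]$. Let $R_0=2(C_0+1)$ and $R=C_0(R_0+1)$. Fix a smooth, compactly supported $\psi$ with $|\psi'|\le1$ and $\psi(Y)=Y$ on $[-R,R]$. For $z\ge2$ set
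$$P=\text{const}+\frac\mu2y^2+\mu\varepsilon\ell^2\Big(\tfrac12\sin2\phi-\psi(Y)\cos\phi\Big)+\mu\varepsilon^3\int_1^z\ell,\qquad N'(z)=\frac{\sqrt{2\delta}}\eta\,\ell\,\tau^{b/2}.$$
Cut off $N'$ and the last two terms of $P$ smoothly, so that they vanish for $z\le1$.

For $z\ge2$, $N'$ is a multiple of $z^{\rho/\beta}$, so $N$ has the required properties. The second derivatives of $P$ are polynomials in $\ell'$ and $\ell\ell''$ with bounded coefficients, and are therefore bounded. For $z\asymp t^\beta$,
$$\int_1^z\ell\asymp J_u(t),\qquad \ell^2\asymp t^{u-1+b}=o(J_u(t)).$$
We can thus choose the additive constant so that $P\ge1$. It now suffices to prove that $z^t\asymp t^\beta$ for all $t\ge t_0$, with deterministic constants and positive probability, while $z^t=z^0\ge2$ before $t_0$.

Let $\omega(Y,\phi)=-Y\sin\phi-\cos2\phi$. For $|Y|\le R$ and $z\to\infty$,
$$\partial_yP=\mu\sqrt\varepsilon\,\ell\,(Y-\cos\phi),\qquad \partial_zP=-\mu\ell\big(\varepsilon\omega-\varepsilon^3+o(1)\big).\tag{14}$$

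We start at a distant stationary point. Consider the region $|Y|\le3$, $|\phi-2\pi n|\le\pi/2$. As $n\to\infty$, the function $P$, after a shift and a positive rescaling, differs uniformly by $o(1)$ from
$$\tfrac12Y^2-Y\cos\phi+\tfrac12\sin2\phi+\varepsilon^2(\phi-2\pi n).$$
This expression equals $-1/2$ at $(1,2\pi n)$ and is at least $-\pi\varepsilon^2/2$ on the boundary. So $P$ has an interior local minimizer $(y^0,z^0)$, at which $|Y|\le1$ by (14).

Put $t_0=\lfloor\tau(z^0)\rfloor$, which can be made arbitrarily large. We condition on $\xi_1=\dots=\xi_{t_0}=0$, an event of probability $3^{-t_0}$. The state at time $t_0$ is then still $(y^0,z^0)$, with zero momentum.

**Step 2: a test function.** For $T>0$ let $\mathcal L_T=T\partial_\phi^2+(\cos\phi-Y)\partial_Y$. On the span of the functions $Y^je^{ik\phi}$ with $j\ge0$ and $j+|k|\le4$, this operator is triangular with diagonal entries $-(j+Tk^2)$. Only the constant function has diagonal entry zero. Hence each $f$ in this span determines a unique constant $\langle f\rangle$ and a unique $\chi$ in the span, without constant term, such that
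$$\mathcal L_T\chi=\langle f\rangle-f.$$
Both depend linearly on $f$ and smoothly on $T$, and both are real when $f$ is real.

Functions odd in $\phi$ have $\langle f\rangle=0$, and so does $e^{ik\phi}$ for $k\ne0$. Applying $\mathcal L_T$ to $Y\cos k\phi$ gives
$$\langle Y\cos\phi\rangle=\frac1{2(1+T)},\qquad \langle Y\cos3\phi\rangle=0.$$
Direct differentiation shows that
$$\chi_1=-\frac1{1+T}\Big(Y\sin\phi+\frac{\sin2\phi}{8T}\Big)-\frac{\cos2\phi}{4T}$$
satisfies $\mathcal L_T\chi_1=-\omega$. The part of $\omega\,\partial_\phi\chi_1$ that is even in $\phi$ is
$$-\frac{Y\sin\phi\sin2\phi}{2T}+\frac{Y\cos\phi\cos2\phi}{1+T}+\frac{\cos^22\phi}{4T(1+T)}.$$
Therefore
$$\langle\omega\,\partial_\phi\chi_1\rangle=-\frac1{8T(1+T)}+\frac1{4(1+T)^2}+\frac1{8T(1+T)}=\frac1{4(1+T)^2}.$$
Let $\chi_2$ be the solution associated with $f=\omega\,\partial_\phi\chi_1$, and put $\Psi(Y,\phi,T)=\phi+\varepsilon\chi_1+\varepsilon^2\chi_2$. Uniformly for bounded $Y$ and for $T$ in a compact subset of $(0,\infty)$,
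$$\big(\mathcal L_T+(\varepsilon\omega-\varepsilon^3)\partial_\phi\big)\Psi=\frac{4v}{(1+T)^2}+O(\varepsilon^3).\tag{15}$$

**Step 3: localization and momentum bounds.** With the auxiliary iterate $(\hat y^t,\hat z^t)$ of (13), define
$$h_t=\mu\hat\eta_t\sim\delta t^{-b},\qquad \hat\phi_t=\phi(\hat z^t),\qquad \hat Y_t=Y(\hat y^t,\hat z^t),\qquad n_t=\frac{\kappa_tm_z^t}{\ell_t},$$
$$T_t=\big(\tau(\hat z^t)/t\big)^b=(\hat\phi_t/\Phi_t)^{b/(1-b)}.$$
We have $1/t=o(h_t)$ and $\Phi_{t+1}-\Phi_t\sim vh_t$. For large $t_0$, also $h_t\le2\delta\alpha_t$ and $\sum_{t_0\le s<t}h_s\le2\Phi_t/v$.

Let $t^*$ be the first time $t\ge t_0$ at which one of the bounds
$$|\hat\phi_t-\Phi_t|\le\Phi_t/2,\qquad |n_t|\le t^{3(1-b)/4}\tag{16}$$
fails. Both hold at $t_0$. For $t_0\le t<t^*$, we have $|z^t-\hat z^t|\le|n_t|\ell_t=o(t^\beta)$. It follows that
$$z^t/\hat z^t=1+o(1),\qquad C_0^{-1}\le\ell(z^t)/\ell_t\le C_0,\qquad |\phi(z^t)-\hat\phi_t|\le C|n_t|.\tag{17}$$

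For the first coordinate, put $\tilde y_t=\hat y^t/(\sqrt\varepsilon\,\ell_t)$ and $\tilde n_t=\kappa_tm_y^t/(\sqrt\varepsilon\,\ell_t)$. We claim that up to and including time $t^*$,
$$|\tilde y_t|\le R_0,\qquad |\tilde n_t|\le2R_0\delta\le1.$$
These bounds hold at $t_0$. Suppose they hold at some $t<t^*$. Since $\partial_yP=\mu(y-\sqrt\varepsilon\,\ell\,\psi'(Y)\cos\phi)$, the number $\partial_yP(y^t,z^t)/(\mu\sqrt\varepsilon\,\ell_t)$ differs from $\tilde y_t$ by at most $1+C_0=R_0/2$. Using (13), (2) and $\mu\eta_t\le\delta\alpha_t$, we get
$$|\tilde y_{t+1}|\le(1+C/t)(1-h_t/2)R_0,\qquad |\tilde n_{t+1}|\le(1+C/t)(1-\alpha_t/4)\,2R_0\delta.$$
This proves the claim for large $t_0$. In particular, for $t<t^*$,
$$|Y(y^t,z^t)|\le R,\qquad |Y(y^t,z^t)-\hat Y_t|\le C\delta+o(1),\tag{18}$$
so (14) applies.

For the second coordinate, (2) and (14) give $n_{t+1}=\lambda_tn_t+e_t+c_t\xi_{t+1}$ on $\{t<t^*\}$. The coefficients are known at time $t$ and satisfy
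$$0\le\lambda_t\le1-\alpha_t/2,\qquad |e_t|\le Ch_t,\qquad |c_t|\le C\sqrt{h_t}.$$
The inequality $(\lambda n+e)^2\le\lambda n^2+e^2/(1-\lambda)$ yields, on the same event,
$$n_{t+1}^2\le(1-\alpha_t/2)n_t^2+Ch_t+d_t,\qquad d_t:=2(\lambda_tn_t+e_t)c_t\xi_{t+1}\mathbf 1_{\{t<t^*\}}.\tag{19}$$
The $d_t$ are martingale differences. Induction in (19) gives $\mathbb E[n_t^2\mathbf 1_{\{t<t^*\}}]\le C$, and hence $\mathbb Ed_t^2\le Ch_t$.

**Step 4: the drift.** Let $t<t^*$, and write $\Delta$ for the increment from $t$ to $t+1$. By (13), (14) and the definition of $N'$,
$$\frac{\Delta\hat z}{\ell(\hat z^t)}=h_t\big(\varepsilon\omega-\varepsilon^3+o(1)\big)-(1+o(1))\sqrt{2h_tT_t}\;\xi_{t+1}.$$
Here $\omega$ is evaluated at the actual iterate, and both coefficients are known at time $t$. Since $\ell^2\phi''=-\ell'\to0$, the increment $\Delta\hat\phi$ differs from this expression by $o(h_t)$. Since $\ell/z\to0$, the relative increment of any fixed power of $\hat z^t$ has size $o(\sqrt{h_t})$ and conditional mean $o(h_t)$. Combining these facts with (14), (17) and (18) gives
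$$\begin{aligned}
\mathbb E_t\Delta\hat\phi&=h_t\big[\varepsilon\omega(\hat Y_t,\hat\phi_t)-\varepsilon^3+O(\delta+|n_t|)+o(1)\big],&|\Delta\hat\phi|&\le C\sqrt{h_t},\\
\mathbb E_t\Delta\hat Y&=h_t\big[\cos\hat\phi_t-\hat Y_t+O(\delta+|n_t|)+o(1)\big],&|\Delta\hat Y|&=o(\sqrt{h_t}),\\
\mathbb E_t\Delta T&=o(h_t),&|\Delta T|&=o(\sqrt{h_t}),
\end{aligned}$$
and $\mathbb E_t(\Delta\hat\phi)^2=2h_t(T_t+o(1))$.

Up to and including time $t^*$, the pair $(\hat Y_t,T_t)$ stays in a compact subset of $\mathbb R\times(0,\infty)$ that does not depend on $\varepsilon$. Put $\Psi_t=\Psi(\hat Y_t,\hat\phi_t,T_t)$. For small $\varepsilon$ we have $|\Psi_t-\hat\phi_t|\le1$.

Expand $\Psi$ to second order. The remainder is $O(h_t^{3/2})$, and every quadratic term other than the one in $(\Delta\hat\phi)^2$ is $o(h_t)$. Take $t_0$ so large that the resulting $o(1)$ terms are at most $\varepsilon^3$. By (15), the process $Z_t=\Psi_t-\Phi_t$ satisfies
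$$Z_{t+1}-Z_t=vh_t\Big(\frac4{(1+T_t)^2}-1\Big)+e_t'+d_t',\qquad |e_t'|\le Ch_t(\varepsilon^3+|n_t|).\tag{20}$$
Here $d'_t$ is a martingale difference with $|d'_t|\le C\sqrt{h_t}$, set to zero for $t\ge t^*$.

**Step 5: the bounds persist.** We use the Hájek–Rényi–Chow inequality (Chow, 1960). For square-integrable martingale differences $X_s$ and positive nondecreasing numbers $l_s$, it states that
$$\mathbb P\Big(\exists t:\ \Big|\sum_{s\le t}X_s\Big|\ge l_t\Big)\le\sum_s\frac{\mathbb EX_s^2}{l_s^2}.$$
The series $\sum h_t/\Phi_t^2$ converges, since its terms have order $t^{b-2}$. For large $t_0$, with probability at least $1/2$,
$$\Big|\sum_{t_0\le s<t}d_s\Big|\le\frac{\Phi_t}{16}\quad\text{and}\quad\Big|\sum_{t_0\le s<t}d'_s\Big|\le\frac{\Phi_t}{16}\qquad\text{for all }t\ge t_0.$$
Work on this event, and take a finite $t\le t^*$. Summing (19) gives
$$n_t^2+\frac12\sum_{t_0\le s<t}\alpha_sn_s^2\le C\Phi_t/v\le Ct^{1-b}.$$
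So the second bound in (16) holds at $t$. Cauchy–Schwarz and $h_s\le2\delta\alpha_s$ also give $\sum_{t_0\le s<t}h_s|n_s|\le C\sqrt\delta\,\Phi_t/v$. Since $\sqrt\delta=\varepsilon^3$ and $v=\varepsilon^2/16$,
$$\sum_{t_0\le s<t}|e'_s|\le C\varepsilon\Phi_t\le\Phi_t/8$$
for small $\varepsilon$.

The first term on the right of (20) has absolute value at most $1$. If $Z_s>2$, then $\hat\phi_s>\Phi_s$ and $T_s>1$, so this term is negative. If $Z_s<-2$, it is positive. Also $|Z_{t_0}|\le2$.

If $Z_t>2$, sum (20) from the last time $s<t$ with $Z_s\le2$. If $Z_t<-2$, argue symmetrically. In every case,
$$|Z_t|\le3+\Phi_t/8+2\Phi_t/16.$$
Thus $|\hat\phi_t-\Phi_t|\le4+\Phi_t/4<\Phi_t/2$ for large $t_0$. Neither bound in (16) can fail, so $t^*=\infty$. By (16) and (17), $z^t\asymp t^\beta$ for all $t\ge t_0$. □

### A.5 Proof of Theorem 2

**Upper bounds.** For $a\le b$ we have $\kappa_t\asymp t^{a-b}$ and $S_t\asymp t^{1-b}$. The terms of $Q_t$ have order $t^{\theta(1-b)-2b}$. Hence $U_t$ is bounded for $b>b_\theta$. For $\theta<1$, it is $O(t^u)$ when $b<b_\theta$ and $O((\log t)^{1/(1-\theta)})$ when $b=b_\theta$. Substitution in (4) proves the upper bounds in parts 1 and 2. Together with the last assertion of Theorem 1, this shows that (5) is sufficient.

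We need one more consequence. In parts 1 and 2,
$$\gamma_1<\gamma_2\quad\Longrightarrow\quad\|B_t\|_2^2=O(t^{-\gamma_1-c_1}),\tag{21}$$
where $c_1>0$ depends only on $a,b,\theta$. Indeed, if $a<b$, then (12) gives $O(t^{-\gamma_2}+t^{-\gamma_1-2(b-a)})$ up to logarithms. If $a=b$, then (11) gives $O(t^{-\gamma_2})$ up to logarithms.

**A reduction.** It suffices to construct losses $F_0+\xi N$ in dimension at most three, where $F_0$ is bounded below, both gradients are Lipschitz, and $\|\nabla N(x)\|\le C(1+\|x\|)^\theta$. Theorem 1 and (21) apply to such losses.

To obtain a member of $\mathcal P_\theta$, add a coordinate $s$, started at zero, and replace $F_0$ by
$$F(x,s)=F_0(x)-\arctan s-\Xi(x,s).$$
Here $\Xi\ge0$ is smooth with compact support in $\{s<-1\}$. If $\Xi$ is large enough at one point, then $F$ attains its minimum. All stationary points lie in the support of $\Xi$, so Assumption 2 holds. The new coordinate increases along the run, so the old coordinates evolve as before and $V_t$ can only increase.

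**Part 4.** Take $F_0=-q$ from case 2 of Lemma 2, and $N=0$.

**Part 1.** If $\gamma_2\le\gamma_1$, take $F_0=-q$ from case 1 of Lemma 2 with parameter $-\epsilon$, and $N=0$.

If $\gamma_1<\gamma_2$, take a small $p>0$ and let
$$F_0'(x)=(1+x^2)^{-(1+p)/2},\qquad N'(x)=(1+x^2)^{\theta/2}.$$
For $\theta=0$, we have $\|M_t\|_2^2\asymp t^{-a}$, and (21) finishes the argument.

For $\theta>0$, let $W_t=\sum_sw_{t,s}^2$. The probability weights $w_{t,s}^2/W_t$ are at most $Cw_{t,s}$. Jensen's inequality therefore gives
$$\mathbb EA_t\ge c\sum_{s\le t}\frac{w_{t,s}^2}{W_t}\,\mathbb E\big(1+(x^s)^2\big)^{-(1+p)/2}\ge c\Big(\frac{\|M_t\|_2^2}{W_t}\Big)^{-(1+p)/(2\theta)}.$$
By Lemma 1, $\sum_t\eta_t\|A_t\|_2^2<\infty$, so $\|A_t\|_2^2\le t^{b-1}$ infinitely often. At those times,
$$\|M_t\|_2^2\ge c\,t^{-a+\theta(1-b)/(1+p)}.$$
For small $p$, this exponent exceeds $-\gamma_1-\min\{\epsilon,c_1\}$. The claim follows from (21) and $\sqrt{V_t}\ge\|M_t\|_2-\|B_t\|_2$.

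**Part 2.** The definition of $u$ gives $\rho=\theta\beta$, so Lemma 3 applies. If $\gamma_1<\gamma_2$, take $F_0=P$ and $N$ from that lemma. By (7),
$$\|M_t\|_2^2\ge ct^{2\rho-a}=ct^{-\gamma_1},$$
and (21) again gives the claim.

If $\gamma_2\le\gamma_1$, also take $q$ from case 1 of Lemma 2, with the same $u$. Replacing $q$ by $\lambda^2q(\cdot/\lambda)$ multiplies its trajectory and its error by $\lambda$. For small $\lambda$, the two separate runs therefore satisfy $q(x_3^t)<P(y^t,z^t)/2$ for all $t$, on the event of Lemma 3.

Choose a smooth $\Theta\ge0$ with $\Theta(r)=1-r$ for $r\le1/2$ and $\Theta(r)=0$ for $r\ge1$. Define
$$F_0(y,z,x_3)=P(y,z)\,\Theta\Big(\frac{q(x_3)}{P(y,z)}\Big)\ge0.$$
The map $(P,q)\mapsto P\,\Theta(q/P)$ has bounded first derivatives. Its second derivatives are $O(1/P)$ and vanish for $q>P$. Since $P$ and $q$ are nonnegative with Lipschitz gradients, $\|\nabla P\|^2\le CP$ and $|q'|^2\le Cq$. The chain rule now shows that the locally Lipschitz map $\nabla F_0$ has a bounded derivative almost everywhere. Hence it is globally Lipschitz.

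Where $q<P/2$, we have $F_0=P-q$. By induction, on the event of Lemma 3 the run on $F_0+\xi N$ coincides with the two separate runs. This event has positive probability, so the error in the third coordinate gives
$$\limsup_{t\to\infty}t^{2(b-a)-u}V_t>0.\tag{22}$$

**Part 3.** For $\theta=1$ and $b\le2/3$, the condition $0\le\rho\le\beta$ holds for every $u\ge1$. The construction leading to (22) thus applies with arbitrarily large $u$.

Finally, suppose that (5) fails. Then we are in part 3, in part 4, in part 1 with $\gamma<0$, or in part 2 with $\gamma\le0$. In each case, some problem has $\limsup V_t>0$. Hence (5) is also necessary. □
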